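\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Short Proof that Log-Depth Transformers Express HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Liu and Jin showed that a finite-precision Transformer of depth $\lceil\log_2T\rceil$ can track the belief state of a Hidden Markov Model (HMM) for $T$ steps. Their network multiplies matrices by doubling. For stochastic HMMs it then divides by an exponentially small likelihood, using a soft binary search followed by a geometric series. We give a short, self-contained proof of both the deterministic and the stochastic statement. The whole division is done by iterating one explicit map, whose convergence takes a few lines to check, and one Lipschitz estimate replaces all the error recursions. Every bound on size, precision and accuracy is retained. The assumption that transition and emission probabilities are positive turns out to be unnecessary.
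\end{abstract}

\section{Introduction}

The belief state of an HMM is defined by a recursion with one step per observation, whereas a Transformer has only as many sequential steps as it has layers. The main theoretical result of \citet[Theorems 5.2 and 5.3]{hu} is that $\lceil\log_2T\rceil$ layers nevertheless suffice for $T$ observations. Logarithmic precision is enough for deterministic transitions. Stochastic HMMs are handled with $O(T)$ bits and a final MLP of depth $O(\log T)$.

The underlying algorithm, prefix multiplication by doubling, is classical. Most of the work in the proof goes into two questions:
\begin{enumerate}
\item How can a narrow MLP of depth $O(\log T)$ normalize a vector whose total mass may be $e^{-\Theta(T)}$?
\item Why do the errors stay small, when every layer has large weights?
\end{enumerate}
Both have short answers.
\begin{enumerate}
\item For $0<r\le1$, consider the map
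\begin{equation}\label{eq:N}
N_r(v)=\max\Big\{1,\ \frac{2r-s(v)}{r^2}\Big\}\,v,\qquad s(v)=\sum_i v_i .
\end{equation}
It preserves the direction of $v$ and moves a mass $s(v)$ in $[r^2,1]$ into $[r,1]$. For $r=1$ it squares the deficit $1-s(v)$. Hence $O(\log T)$ applications normalize $v$ up to an exponentially small error. No comparison gate is needed, and so there is no case in which such a gate is half open.
\item We propagate errors through the exact operations that the layers imitate. The Lipschitz constants of these operations do not involve the weights, and the total amplification is a product that can be read off.
\end{enumerate}

\subsection{Related work}

The doubling scan \citep{hillis} was implemented in a Transformer by \citet{liu} for deterministic automata. \citet{rizvi} extended it to weighted automata; their softmax theorem has MLP width $O(n^4)$ and does not address precision or normalization. The closest work is \citet{hu}, whose scan and register layout we keep, and whose construction is reused by \citet{dai}.

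Our elementary components are also known. The three-neuron GeLU product appears in \citet{akyurek}. For position lookup by quadratic scores and for GeLU as an approximate ReLU, see \citet{feng}; many such constructions are collected by \citet{yang}. The Lipschitz estimate is the usual stability argument of numerical analysis. We prove everything that we use.

Networks for division were built by \citet{telgarsky}, \citet{yakovlev} and \citet{kratsios}, among others. The update $v\mapsto(2-s(v))v$ is the division method of \citet{goldschmidt}, a form of Newton's iteration, and \citet{pan} accelerate that iteration by rescaling it. Rescaling alone enlarges a small mass by only a constant factor per step. The maximum in \eqref{eq:N} permits the factor $1/r$, because it leaves large masses untouched. We have not found this variant in earlier work.

\section{Preliminaries}

\subsection{Sequential Models}

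An HMM has $n$ states, $m$ observations, a column-stochastic transition matrix $\mathbb P$, emission probabilities $\mathbb O(o\mid\cdot)\in\R^n$, and an initial state with one-hot vector $b_0$. The belief state $b_t$ is the law of the state at time $t$ given $o_1,\dots,o_t$. It is defined when these observations have positive probability.

Given matrices $A_o\in\R^{n\times n}$, one for each observation, write
\begin{equation}\label{eq:v}
v_t=A_{o_t}\cdots A_{o_1}b_0 .
\end{equation}
Throughout, $\|\cdot\|$ is the $\ell_1$ or the $\ell_2$ norm on vectors, and the induced operator norm on matrices. In both cases, the norm of a matrix is at least its largest absolute entry and at most $n$ times that entry. Each of the following models has $\|A_o\|\le1$.
\begin{itemize}
\item \emph{Deterministic HMMs} ($\ell_1$). With $A_o=\mathbb P$ we have $b_t=v_t$. Letting the deterministic transition matrix depend on $o$ gives all finite automata.
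\item \emph{The \texttt{MatMul} model} of \citet{hu} ($\ell_2$). The $A_o$ are orthogonal and the target is $v_t$.
\item \emph{General HMMs} ($\ell_1$). With $A_o=\operatorname{diag}(\mathbb O(o\mid\cdot))\,\mathbb P$, Bayes' rule gives $s(v_t)=\Pr(o_1,\dots,o_t)$ and $b_t=v_t/s(v_t)$.
\end{itemize}

\subsection{Neural Network Models}

\paragraph{Transformer.}
We use the architecture of the constructions in \citet{hu}. The positions are $t=0,\dots,T$, where $T\ge2$ and position $0$ holds a start symbol $o_0$. A linear encoder maps the one-hot token and a three-dimensional positional encoding to $\R^d$. We take the encoding $(1,t,t^2)$; Remark~\ref{rem:sin} covers their sinusoidal choice. Each of the $L$ blocks performs
\[
X\leftarrow X+\operatorname{Attn}(X),\qquad\text{then}\qquad X\leftarrow X+\sigma(XW_1)W_2 .
\]
Here $\operatorname{Attn}$ concatenates $H$ causal softmax heads, each with output dimension $d/H$. The activation is the GeLU $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function. The \emph{MLP width} is the number of columns of $W_1$. A linear readout produces the output. For stochastic HMMs it is followed by a position-wise MLP, made of affine maps and GeLU activations.

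\paragraph{Precision.}
All parameters and the results of all operations are rounded, in any direction. We use only the following property: for each fixed $C$, with $O(\log B)$ bits, numbers of magnitude at most $B^C$ are stored with error at most $B^{-C}$, and integers in that range are stored exactly. As usual, softmax subtracts the largest score before exponentiating, so its denominator is at least $1$. The constants hidden in $O(\cdot)$ and $\poly(\cdot)$ are absolute unless we say otherwise.

\section{The Expressiveness of Transformers}

We begin with the models that need no normalization.

\begin{theorem}\label{thm:det}
Suppose that $\|b_0\|\le1$ and $\|A_o\|\le1$ for all $o$, and let $0<\varepsilon\le1$. There is a Transformer whose output at each position $t\le T$ is within $\varepsilon$ of $v_t$ in norm, for every input sequence. It has depth $L=\lceil\log_2T\rceil$, embedding dimension $2n^2+6$, MLP width $3n^3+3n^2$ and $H=2$ heads. It uses $O(\log(nT/\varepsilon))$ bits, and its parameters have magnitude at most $\poly(nT/\varepsilon)$.
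\end{theorem}

\begin{proof}[Proof Sketch]
Attention fetches the matrix stored $2^l$ positions earlier, and the feed-forward layer multiplies by it. Near the true trajectory these two operations are $2$-Lipschitz and $4$-Lipschitz, so $L$ blocks amplify errors by only $\poly(T)$. Appendix~\ref{app:det} has the complete proof.
\end{proof}

Appending the maps \eqref{eq:N} handles every HMM.

\begin{theorem}\label{thm:sto}
Given any HMM, let $c$ be the smallest nonzero entry of the matrices $\operatorname{diag}(\mathbb O(o\mid\cdot))\,\mathbb P$, and put $p=T\ln(e/c)$. There is a Transformer of the size given in Theorem~\ref{thm:det}, followed by an MLP with $O(\log p)$ layers and width $3n+1$, that outputs $b_1,\dots,b_T$, each with $\ell_1$ error at most $2e^{-T}$, on every observation sequence of positive probability. The network uses $O(p+\log n)$ bits.
\end{theorem}

\begin{proof}[Proof Sketch]
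The mass of $v_t$ is at least $c^T\ge2^{-2^K}$, where $K=O(\log p)$. Then $K$ maps $N_r$ raise it to at least $1/2$, and $K$ more raise it to at least $1-2^{-2^K}$. Appendix~\ref{app:sto} has the complete proof.
\end{proof}

\begin{remark}[The original statements]
Regard the HMM as fixed, as \citet{hu} do, and note that $3n^3+3n^2$ is at most their MLP width $4n^3+2n^2$. Their Theorem 5.2 follows from Theorem~\ref{thm:det} with $\varepsilon=T^{-k}$, for any fixed $k$: the precision is $O(\log T)$ and the parameters are $\poly(T)$. Their Theorem 5.3 assumes that all transition and emission probabilities are at least $\sqrt{c_l}$, for a constant $c_l>0$. Then every sequence has positive probability and $c\ge c_l$, so $p=O(T)$. Theorem~\ref{thm:sto} therefore gives $O(T)$ bits, a final MLP of depth $O(\log T)$ and width $O(n)$, and $\ell_\infty$ error $O(e^{-T})$, as claimed there.
\end{remark}

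\section{Conclusion and Discussion}

Belief inference reduces to three exact operations: shift, multiply, and $N_r$. A network imitates each of them with a size independent of the accuracy, and their Lipschitz constants determine the number of bits. The argument uses nothing about the HMM beyond $\|A_o\|\le1$ and a lower bound on the likelihood. It therefore applies equally to stochastic HMMs with zero entries or slow mixing. Like the original theorems, it concerns what a Transformer can represent and makes no claim about training.

\appendix

\section{Comparison with the Original Proof}

The proof in \citet[Appendices C and D]{hu} uses the same scan. The plan of first halving the range of the exponent and then converging quadratically is also theirs. Three things are simpler here.
\begin{itemize}
\item \emph{Normalization.} They multiply by $c_l^{-T}$, search for the scale with soft comparisons and a three-case induction, and then build a second network to sum a geometric series. Lemma~\ref{lem:norm} replaces all three stages, and the exact iterates never leave the unit ball.
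\item \emph{Error propagation.} They follow three kinds of error through each attention block and solve a quadratic recursion, then analyze each half of the final MLP separately. Lemma~\ref{lem:stable} replaces all of these analyses.
\item \emph{Feed-forward layers.} One product formula multiplies matrices, clears the scratch register and carries values forward. No general conversion between ReLU and GeLU networks is needed.
\end{itemize}

\section{Technical Lemmas}

\subsection{Normalization by a Single Map}

\begin{lemma}\label{lem:norm}
Let $K\ge1$ and $a=2^{-2^K}$. Let $v\in\R^n$ be nonnegative with $a\le s(v)\le1$. Apply to $v$ the $2K$ maps $N_r$ with
\begin{equation}\label{eq:schedule}
r=a^{1/2},\ a^{1/4},\ \dots,\ a^{1/2^K}=\tfrac12,\ \underbrace{1,\ \dots,\ 1}_{K}.
\end{equation}
Then every iterate has $\ell_1$ norm at most $1$, and the last is within $a$ of $v/s(v)$ in $\ell_1$.
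\end{lemma}

\begin{proof}
The map $N_r$ preserves direction and changes a mass $s\in[0,1]$ to
\[
s'=\max\{s,\ 1-(1-s/r)^2\}\in[s,1].
\]
If $s\ge r^2$ then $s'\ge r$: either $s\ge r$ already, or the multiplier in \eqref{eq:N} is at least $1/r$. So the mass is at least $1/2$ after the first $K$ maps. For $r=1$ we have $1-s'=(1-s)^2$. After $K$ more maps, the distance $1-s$ to $v/s(v)$ is therefore at most $2^{-2^K}$.
\end{proof}

\subsection{GeLU at Small and Large Scales}

\begin{lemma}\label{lem:gelu}
For all $\lambda\ge1$ and $x,y\in\R$,
\begin{gather}
\mu(x,y):=\sqrt{\frac\pi2}\,\lambda^2\Big[\sigma\Big(\frac{x+y}\lambda\Big)-\sigma\Big(\frac x\lambda\Big)-\sigma\Big(\frac y\lambda\Big)\Big]
=xy+O\Big(\frac{(|x|+|y|)^3}{\lambda}\Big),\label{eq:mul}\\
\big|\sigma(\lambda x)/\lambda-\max\{x,0\}\big|\le1/\lambda.\label{eq:relu}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Phi''$ is bounded, $\sigma(z)=z/2+z^2/\sqrt{2\pi}+O(|z|^3)$ on all of $\R$. Substituting gives \eqref{eq:mul}. The left side of \eqref{eq:relu} equals $|x|\Phi(-\lambda|x|)$, and $z\Phi(-z)\le1$ for $z\ge0$ by Markov's inequality.
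\end{proof}

\subsection{Rounding and Error Propagation}

\begin{lemma}\label{lem:round}
Consider an attention layer, or an MLP with $O(1)$ layers. Suppose that its dimensions, number of positions, parameters and inputs are at most $B\ge2$ in magnitude. With $O(\log B)$ bits, rounding changes each output coordinate by at most $1/B$.
\end{lemma}

\begin{proof}
The computation has $O(1)$ stages, each a matrix sum, a matrix product, a GeLU or a softmax. All values are at most $\poly(B)$. On such values each stage is $\poly(B)$-Lipschitz in its inputs and parameters, since GeLU and softmax have bounded partial derivatives. If one rounding costs at most $u$, then a stage introduces error at most $\poly(B)u$: its sums have $\poly(B)$ terms, its exponentials are at most $1$, and its denominators are at least $1$. The total error is thus $\poly(B)u$, and $u=1/\poly(B)$ suffices.
\end{proof}

\begin{lemma}\label{lem:stable}
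Let $x_0$ and $x_k=F_k(x_{k-1})$, $1\le k\le q$, have norm at most $1$, where $F_k$ is a map of normed spaces that is $\Lambda_k$-Lipschitz on the ball of radius $2$. Suppose that $\|\hat x_0-x_0\|\le\delta$, and that $\|\hat x_k-F_k(\hat x_{k-1})\|\le\delta$ whenever $\hat x_0,\dots,\hat x_{k-1}$ have norm at most $2$. Then
\[
\|\hat x_q-x_q\|\le\delta\prod_{k=1}^q(1+\Lambda_k),
\]
provided that the right side is at most $1$.
\end{lemma}

\begin{proof}
Put $E_k=\delta\prod_{j\le k}(1+\Lambda_j)\le1$. If $\|\hat x_j-x_j\|\le E_j$ for all $j<k$, then these $\hat x_j$ have norm at most $2$, so $\|\hat x_k-x_k\|\le\delta+\Lambda_kE_{k-1}\le E_k$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

\paragraph{The exact computation.}
Position $t$ stores two $n\times n$ matrices, in the row
\[
\big(\operatorname{vec}S_t,\,0,\,0,\,0,\ \operatorname{vec}M_t,\,1,\,t,\,t^2\big)\in\R^{2n^2+6}.
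\]
The six other coordinates are integers to which only zero is ever added, so they stay exact. The norm of a state $(S_t,M_t)_{t\le T}$ is the largest norm of any of its matrices. The encoder looks up $M_t=A_{o_t}$, with $A_{o_0}=I$, and sets $S_t=0$. For $l=0,\dots,L-1$, perform at all positions
\[
\text{shift: }(S_t,M_t)\mapsto\big(S_t+M_{\max(t-2^l,0)},\,M_t\big),
\qquad\text{then multiply: }(S_t,M_t)\mapsto(0,\,M_tS_t).
\]
By induction, after $l$ rounds we have $S_t=0$ and $M_t=A_{o_t}\cdots A_{o_{t-2^l+1}}$, where factors with index at most $0$ are $I$. Since $2^L\ge T$, the linear readout $M_tb_0$ after the last round equals $v_t$. All exact states have norm at most $1$.

\paragraph{The layers.}
Fix $\lambda\ge1$, and consider any state of norm at most $2$.

For the shift, let $\tau=t-2^l$. Give the first head the query $\lambda(2\tau,-1)$ at position $t$, and the key $(j,j^2)$ and value $(\operatorname{vec}M_j,0,0,0)$ at position $j$. The second head outputs zero. The score is $\lambda\tau^2-\lambda(j-\tau)^2$. Among $0\le j\le t$ it is largest at $j=\max(\tau,0)$, by a margin of at least $\lambda$. The other positions have total weight at most $Te^{-\lambda}$, so the layer performs the shift with error at most $4Te^{-\lambda}\le4T/\lambda$.

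For the multiplication, the feed-forward layer must add $(-S_t,\ M_t(S_t-I))$ to its input. This takes the $n^2$ products $(S_t)_{ij}\cdot(-1)$ and the $n^3$ products $(M_t)_{ik}\cdot(S_t-I)_{kj}$. Each factor has magnitude at most $3$, and is a linear function of the row because the row contains a $1$. By \eqref{eq:mul}, $3n^3+3n^2$ neurons perform the step with error $O(n/\lambda)$ per entry, hence $O(n^2/\lambda)$ in norm.

All parameters are at most $\poly(nT\lambda)$. By Lemma~\ref{lem:round}, with $O(\log(nT\lambda))$ bits, rounding adds at most $1/\lambda$ per entry in each step. Thus the encoder, each shift, each multiplication and the readout have error at most some $\delta=O((T+n^2)/\lambda)$.

\paragraph{The total error.}
On the ball of radius $2$, shift is $2$-Lipschitz, multiply is $4$-Lipschitz, and the readout is $1$-Lipschitz. The bound in Lemma~\ref{lem:stable} is therefore
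\[
2\,(3\cdot5)^L\,\delta\le2\,(2T)^4\,\delta .
\]
This is at most $\varepsilon$ for $\lambda=C\,T^4(T+n^2)/\varepsilon$, with $C$ a large absolute constant. This choice of $\lambda$ gives the stated bounds on parameters and precision. \qed

\begin{remark}\label{rem:sin}
The encoding $(1,\cos\theta t,\sin\theta t)$ with $\theta=\pi/(4T)$, used by \citet{hu}, works equally well. The score $C\lambda T^2\cos\theta(j-\tau)$ is bilinear in the encodings of $t$ and $j$. It has the same maximizer, with margin at least $C\lambda T^2(1-\cos\theta)\ge\lambda$. Lemma~\ref{lem:round} absorbs the one-time rounding of the encodings.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sto}}\label{app:sto}

\paragraph{The exact computation.}
Use the $\ell_1$ norm and $A_o=\operatorname{diag}(\mathbb O(o\mid\cdot))\,\mathbb P$. The likelihood $s(v_t)$ is a sum of products of $t$ entries of these nonnegative matrices. It is positive, so one of the products is nonzero, and hence $c^T\le s(v_t)\le1$. Let $K\ge1$ be the least integer with
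\[
a:=2^{-2^K}\le e^{-p}=(c/e)^T .
\]
Then $2^K=O(p)$. By Lemma~\ref{lem:norm}, the $2K$ maps \eqref{eq:schedule} take $v_t$ to within $a$ of $b_t$, and all iterates lie in the unit ball.

\paragraph{The layers.}
Put $\delta=a^6$. Theorem~\ref{thm:det} supplies a Transformer that outputs each $v_t$ within $\delta$, using $O(p+\log n)$ bits.

Every $r$ in \eqref{eq:schedule} satisfies $a\le r^2\le1$. Write
\[
N_r(v)=g(v)\,v,\qquad g(v)=1+\max\{2/r-1-s(v)/r^2,\ 0\}.
\]
On the ball $\|v\|\le2$ we have $1\le g(v)\le4r^{-2}\le4/a$. One hidden layer approximates $g(v)$ by \eqref{eq:relu} and carries each $v_i$ forward as $\mu(v_i,1)$. A second hidden layer multiplies them using $\mu$. The width is $3n+1$, and by Lemma~\ref{lem:gelu} the error on this ball is $O(na^{-3}/\lambda)$. Take $\lambda=Cna^{-9}$ with $C$ a large absolute constant. By Lemma~\ref{lem:round}, the error is then at most $\delta$, rounding included, with $O(\log(n/a))=O(p+\log n)$ bits. Stacking these networks gives an MLP with $4K=O(\log p)$ hidden layers.\footnote{Adjacent affine maps may be merged. The state $\hat x_k$ in Lemma~\ref{lem:stable} is then the exact affine image of the computed hidden values. Lemma~\ref{lem:round} applies to the next step with these hidden values as its input, since they and the merged parameters are at most $\poly(n/a)$.}

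\paragraph{The total error.}
The function $g$ is $r^{-2}$-Lipschitz, so on the ball of radius $2$,
\[
\|N_r(v)-N_r(w)\|\le g(v)\,\|v-w\|+|g(v)-g(w)|\,\|w\|\le6r^{-2}\|v-w\|.
\]
Since $2K\le2^K$, we have $8^{2K}\le a^{-3}$. The product over the schedule \eqref{eq:schedule} therefore satisfies
\[
\prod_r(1+6r^{-2})\le8^{2K}\,a^{-(1+\frac12+\frac14+\cdots)}\le a^{-5}.
\]
By Lemma~\ref{lem:stable}, the output of the network is within $\delta a^{-5}=a$ of the last exact iterate. It is therefore within $2a\le2e^{-T}$ of $b_t$. \qed

\end{document}
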